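# Finite-Sample Limits of Learning Causal DAGs under Imperfect Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much data is needed to orient a fully observed causal DAG using interventions with known targets. Yang, Katcoff and Uhler (2018) proved that, given observational data, general interventions identify the same equivalence class as perfect ones. We show that the worst-case costs of learning this class are exponentially far apart, even under strong faithfulness.

For $p$ binary variables with a known Markov equivalence class and inverse-polynomial faithfulness margins, $\lceil\log_2p\rceil$ perfect experiments and polynomially many samples suffice. Suppose instead that the intervention on each target succeeds with a fixed, known probability below one, and that successes are not recorded. On dense DAGs, $m$ prespecified experiments and $n$ samples then suffice only if $m+2\log_2n\ge p-O(\log p)$. For polynomial $n$ this is sharp up to the logarithmic term. Adaptive designs require $3m+2\log_2n\ge p-O(\log p)$.

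For continuous variables without smoothness assumptions, we characterize the pairs of DAGs that general interventions distinguish uniformly under strong faithfulness. We also determine exactly how many experiments are needed to verify any given DAG in this sense.

## 1. Introduction

Observational data generally determines a causal directed acyclic graph (DAG) only up to its *Markov equivalence class* (MEC). Experiments can orient the remaining edges. They are most economical when they target many variables at once: $\lceil\log_2p\rceil$ *perfect* interventions, which cut their targets off from their parents, orient any DAG on $p$ nodes (Eberhardt et al., 2005; Hauser & Bühlmann, 2014).

Real interventions are seldom perfect. A gene deletion, for instance, may fail in some cells. Yang et al. (2018) showed that this costs nothing in identifiability. If the collection $\mathcal I$ of target sets includes the observational regime, general interventions determine the same interventional MEC ($\mathcal I$-MEC) as perfect ones. They also proposed a consistent algorithm, IGSP, and evaluated it on *imperfect* interventions, which are perfect with probability $\alpha$ and otherwise have no effect.

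In this paper, we ask whether their equivalence can be strengthened to a finite-sample statement, even with a polynomial loss. We show that it cannot (Section 3). For binary variables with a known MEC, faithfulness margin $p^{-44}$ and fixed $\alpha,\gamma\in(0,1)$, the worst-case costs are as follows.

| Interventions | Experiments | Samples |
|---|---|---|
| perfect | $\lceil\log_2p\rceil$ | $p^{O(1)}$ suffice |
| imperfect | $p-1$ | $p^{O(1)}$ suffice |
| imperfect | $\lceil\log_2p\rceil$ | $2^pp^{O(1)}$ suffice |
| imperfect, prespecified | at most $(1-\gamma)p$ | $2^{\gamma p/2}p^{-O(1)}$ needed |
| imperfect, adaptive | at most $(1-\gamma)p/3$ | $2^{\gamma p/2}p^{-O(1)}$ needed |

With polynomially many samples, any constant failure rate therefore removes the exponential saving from multi-target experiments. The lower bounds hold for all algorithms, and they use only models that satisfy the hypotheses of the consistency theorem for IGSP.

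We then turn to general interventions on continuous variables and give an exact answer for every DAG and design (Section 4). Under strong faithfulness alone, two Markov equivalent DAGs can be distinguished uniformly if and only if some target set has different descendants in them. Verifying a DAG of in-degree two can then require $(p-1)/2$ experiments, although a single experiment isolates it in its $\mathcal I$-MEC.

## 2. Related Work

### 2.1 Identifiability and experimental design

Hauser & Bühlmann (2012) characterized equivalence under perfect interventions, and Yang et al. (2018) treated general interventions. Tian & Pearl (2001) recovered descendant sets from changes in marginal distributions. Kocaoglu et al. (2017) recovered ancestral relations from logarithmically many perfect experiments by pairwise tests. Our polynomial upper bounds are direct uses of these last two ideas.

Choo et al. (2022) showed that a design verifies a DAG exactly when it separates the endpoints of every covered edge. Their model, like the others above, assumes exact knowledge of the distributions. With latent confounders, perfect interventions can identify more than general ones (Zhou et al., 2025). Our models have no latent variables.

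Eberhardt & Scheines (2007) showed that one soft experiment can suffice if every target has its own recorded intervention variable. Here, as in Yang et al. (2018), an experiment yields one distribution over the system variables alone.

### 2.2 Finite-sample guarantees

Strong faithfulness gives uniform consistency for Gaussian models (Zhang & Spirtes, 2003). Acharya et al. (2018) bounded the experiments and samples needed to learn causal models on known graphs of bounded in-degree. Acharya et al. (2023) studied the sample cost of orienting two variables. Franquesa Monés et al. (2026) proved exponential lower bounds on the number of oracle independence tests. To our knowledge, no earlier result separates perfect from imperfect interventions exponentially in the cost of orienting a fully observed DAG.

The closest techniques come from the hardness of conditional independence testing. Canonne et al. (2018) used random conditional tables, and Shah & Peters (2020) hid information in the fine digits of a continuous variable. We borrow both devices. Their results concern one conditional statement, and so do not exclude orienting a DAG by other statements or other experiments. We must make all the data ambiguous at once, while every d-connection stays strong under both hypotheses.

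Without interventions, the graphical relation in Section 4 is the unconditional equivalence studied by Markham et al. (2022).

## 3. Experiments versus samples under imperfect interventions

In this section, we prove the trade-off between the number of experiments and the number of samples.

### 3.1 Preliminaries

Let $\mathcal G$ be a DAG on $[p]$. Every node counts as its own ancestor and descendant. Let $\mathcal I$ be a collection of target sets with $\emptyset\in\mathcal I$.

The model $\mathcal M_{\mathcal I}(\mathcal G)$ consists of the families $\{f^{(I)}\}_{I\in\mathcal I}$ of strictly positive densities that factorize over $\mathcal G$ and satisfy $f^{(I)}(x_j\mid x_{\mathrm{pa}(j)})=f^{(\emptyset)}(x_j\mid x_{\mathrm{pa}(j)})$ for $j\notin I$. The $\mathcal I$-DAG $\mathcal G^{\mathcal I}$ adds, for each nonempty $I$, a vertex $\zeta_I$ with an edge to each member of $I$. Connecting paths may not have a $\zeta$-vertex in their interior.

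**Theorem 3.1** (Yang et al., 2018, Theorem 3.9 and Corollary 3.12). *We have $\mathcal M_{\mathcal I}(\mathcal G)=\mathcal M_{\mathcal I}(\mathcal H)$ if and only if $\mathcal G^{\mathcal I}$ and $\mathcal H^{\mathcal I}$ share their skeleton and v-structures. Perfect interventions on $\mathcal I$ give the same equivalence relation.*

Finite-sample guarantees require dependencies to be bounded away from zero. For distinct $i,j\notin S$, define

$$\Gamma_I(i,j\mid S)=\int f^{(I)}(x_S)\,\sup_{s,t}\big|\mathrm{Cov}^{(I)}(\mathbf 1_{X_i\le s},\mathbf 1_{X_j\le t}\mid x_S)\big|\,dx_S,$$

$$\Delta_I(j\mid S)=\int\min\{f^{(\emptyset)}(x_S),f^{(I)}(x_S)\}\,\sup_t\big|\mathrm{Pr}^{(I)}(X_j\le t\mid x_S)-\mathrm{Pr}^{(\emptyset)}(X_j\le t\mid x_S)\big|\,dx_S .$$

Integrals are sums for discrete variables. The minimum ensures that a change counts only where both experiments place mass.

**Definition 3.2.** A family in $\mathcal M_{\mathcal I}(\mathcal G)$ is *$\lambda$-faithful* to $\mathcal G$ if, for every $I\in\mathcal I$:

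1. $\Gamma_I(i,j\mid S)\ge\lambda$ whenever $i$ and $j$ are d-connected given $S$;
2. $\Delta_I(j\mid S)\ge\lambda$ whenever $\zeta_I$ and $j$ are d-connected given $S$.

This implies observational faithfulness and Assumptions 4.4 and 4.5 of Yang et al. (2018).

In the rest of this section, variables take values in $\{-1,1\}$. An *$\alpha$-intervention* on $I$ replaces the mechanism of each target by a fair coin with probability $\alpha$, independently over targets and samples. Only $I$ and $X$ are recorded. The case $\alpha=1$ is a perfect intervention.

**Definition 3.3.** For $\alpha\in(0,1)$, let $\mathcal B_p(\alpha,\lambda)$ be the class of binary causal models on $p$ nodes such that:

1. the $\alpha$-interventional distributions, over all $I\subseteq[p]$, are $\lambda$-faithful to the causal DAG;
2. under a perfect intervention on any $I$, we have $\Gamma_I(i,j\mid\emptyset)\ge\lambda$ for every edge $i\to j$ with $i\in I$ and $j\notin I$.

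We compare the two kinds of intervention on this one class. An *$(m,n)$-algorithm* is given $\alpha$, $\lambda$ and the MEC. On every run, it uses at most $m$ distinct nonempty target sets and draws at most $n\ge1$ samples in total, including observational ones. It *succeeds* if it returns the true DAG with probability at least $2/3$ on every model in the class.

An algorithm may be randomized and may choose a target set after each sample. Its design is *prespecified* if the collection of available target sets is a deterministic function of its input.

### 3.2 Main Results

We first record what is achievable.

**Proposition 3.4.** *There are successful algorithms on $\mathcal B_p(\alpha,\lambda)$, with prespecified designs, that use:*

1. *perfect interventions, with $m=\lceil\log_2p\rceil$ and $n=O(\lambda^{-2}\log^2p)$;*
2. *$\alpha$-interventions, with $m=p-1$ and $n=O(\lambda^{-2}p\log p)$;*
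3. *$\alpha$-interventions, with $m=\lceil\log_2p\rceil$ and $n=O(\lambda^{-2}2^p\log p)$.*

Our main result is that the advantages of the last two algorithms cannot be combined.

**Theorem 3.5.** *Fix $\alpha\in(0,1)$ and let $p$ be sufficiently large in terms of $\alpha$. Suppose that an $(m,n)$-algorithm using $\alpha$-interventions succeeds on $\mathcal B_p(\alpha,p^{-44})$.*

*(a) If its design is prespecified, then $m+2\log_2n\ge p-90\log_2p$.*

*(b) In all cases, $3m+2\log_2n\ge p-90\log_2p$.*

With a sufficiently large polynomial sample budget, the optimal number of imperfect experiments is thus $p-O(\log p)$ for prespecified designs and $\Theta(p)$ for adaptive ones. With $\lceil\log_2p\rceil$ imperfect experiments, the optimal sample size is $2^{\Theta(p)}$.

We have not optimized the exponent $44$, but dense graphs force some polynomial decay. If a node $j$ has $d$ parents, reveal them one at a time. Each increment of the conditional mean of $X_j$ has second moment at least $(4\lambda)^2$, so $\lambda\le1/(4\sqrt d)$.

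**Example 3.6.** Let $\mathbb E X_1=\sigma/2$ and $\mathbb E[X_2\mid X_1]=\sigma X_1/2$, where $\sigma$ is a sign. An $\alpha$-intervention multiplies the conditional mean of node $j$ by $\theta_j$, where $\theta_j=1-\alpha$ for a target and $\theta_j=1$ otherwise. Averaging over a fair $\sigma$ gives the law $\frac14(1+\theta_1\theta_2x_2/4)$. In this law the variables are independent, yet targeting node 1 changes the mean of $X_2$.

Below, signs such as $\sigma$ are read from a large table indexed by observed variables. The resulting upstream effects can imitate the effect of reversing a downstream edge.

### 3.3 The hard instances

Throughout, $O(\cdot)$ and $o(\cdot)$ refer to $p\to\infty$ with $\alpha$ fixed. Densities are relative to the uniform distribution. Put $\theta=1-\alpha$, $y_j(I)=\mathbf 1_{j\in I}$ and $\theta^I_j=1-\alpha y_j(I)$. In polynomial expressions, write $x^B=\prod_{j\in B}x_j$ and $\theta^I_A=\prod_{j\in A}\theta^I_j$.

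**Graphs.** Let $p=k+2r$. The first $k$ nodes form the set $K$ of *keys*. The other nodes form the *body*, which is arranged in pairs $\{u_t,v_t\}$ for $t\in[r]$.

For $b\in\{0,1\}^r$, let the order $\prec$ list the keys and then the pairs, with $u_t\prec v_t$ exactly when $b_t=0$. The DAG $\mathcal G_b$ has an edge $i\to j$ whenever $i\prec j$ and $j$ is in the body. Its skeleton and v-structures depend neither on $b$ nor on the arrangement of the body.

**Averaged distributions.** Let $E_t$ be the union of the pairs before pair $t$, and let

$$\varphi_t(x)=\sum_{B\subseteq K\cup E_t,\ |B|\le2}x^B .$$

Take parameters $\xi_{t,\ell,a}\in[1,p^5]$ for $\ell\in\{1,2,3\}$ and $a\in E_t$. Writing $u=u_t$ and $v=v_t$, define

$$\begin{aligned}
R_{t,\ell}(I)&=p^6-\alpha\sum_{a\in E_t}\xi_{t,\ell,a}\,y_a(I),\\
Q_{t,1}(I)&=R_{t,1}(I)-\alpha b_t\,y_v(I),\\
Q_{t,2}(I)&=R_{t,2}(I)-\alpha(1-b_t)\,y_u(I),\\
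Q_{t,3}(I)&=R_{t,3}(I)+1+\tfrac\alpha\theta\big((1-b_t)y_u(I)+b_ty_v(I)\big).
\end{aligned}\tag{1}$$

With $\varepsilon=p^{-20}$, set

$$\bar P^I(x)=1+\varepsilon\sum_{t=1}^r\Big[\big(\theta^I_uQ_{t,1}(I)x_u+\theta^I_vQ_{t,2}(I)x_v\big)\varphi_t(x)+\theta^I_u\theta^I_vQ_{t,3}(I)x_ux_v\Big].\tag{2}$$

We rewrite (2) by substituting $\alpha y_a=1-\theta^I_a$. Then $R_{t,\ell}$ becomes $\sum_a\xi_{t,\ell,a}\theta^I_a$ plus a constant that is at least $2p^5$. Also, $\theta^I_u\theta^I_v(Q_{t,3}-R_{t,3})=\theta^I_c$, where $c$ is the later node of the pair. Hence

$$\bar P^I(x)=1+\sum_{A,B}w(A,B)\,\theta^I_A\,x^B,\tag{3}$$

with nonnegative weights that do not depend on $I$. In each term, $A$ consists of one to three body nodes, and $A$ and $B$ have the same last element. The weights have three further properties.

- **(W1)** $w(\{c\},B)\ge\varepsilon$ if $c$ is a body node, $c$ is last in $B$, and either $|B|\le2$ or $B\setminus\{c\}$ consists of two keys.
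- **(W2)** $w(\{a,c\},B)\ge\varepsilon$ if $a\prec c$ are body nodes, and $B=\{c\}$ or $B=\{j,c\}$ with $j\prec a$.
- **(W3)** The total weight $W$ is at most $\varepsilon\cdot\frac p2\cdot p^2(p^6+1)\le p^{-11}$.

The first two are read off from (2). The third follows by evaluating (2) at $I=\emptyset$ and $x=(1,\dots,1)$.

**Mechanisms.** A random *pattern* $g=(g_j)_{j\notin K}$ is drawn as follows. With probability $2^{|A|}w(A,B)$ it has type $(A,B)$. With the remaining probability, all $g_j$ are zero.

For type $(A,B)$, let $c$ be last in $A$. For each $a\in A\setminus\{c\}$, independently draw a fair sign $\sigma_a$ and a uniformly random set $D_a$ of predecessors of $a$. Put

$$\chi_a=\sigma_ax_ax^{D_a},\qquad\chi_c=x^B\prod_{a\in A\setminus\{c\}}\chi_a .$$

Set $g_a=\chi_a/2$ for $a\in A$, and $g_j=0$ otherwise. Every $g_j$ is $x_j$ times a function of the predecessors of $j$.

Let $P^I_g=\prod_j(1+\theta^I_jg_j)$. For type $(A,B)$, averaging over the signs leaves $1+2^{-|A|}\theta^I_Ax^B$. Therefore

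$$\mathbb E_gP^I_g=\bar P^I.\tag{4}$$

Now draw an independent pattern $g^\kappa$ for each $\kappa\in\{-1,1\}^K$. This table defines a causal model on $\mathcal G_b$. The keys are independent with mean $\beta=p^{-23}$, and body node $j$ has conditional probability $(1+g^{x_K}_j(x))/2$. All conditional probabilities lie in $[1/4,3/4]$. An $\alpha$-intervention on $I$ gives the density

$$F^I(x)=\pi^I(x)\,P^I_{g^{x_K}}(x),\qquad\pi^I(x)=\prod_{i\in K}(1+\theta^I_i\beta x_i).\tag{5}$$

The proof of the theorem uses two lemmas, which are proved in Appendix A.

**Lemma 3.7.** *If $2^k\ge p^{88}$, the random model belongs to $\mathcal B_p(\alpha,p^{-44})$ with probability $1-o(1)$, uniformly in $r$, $b$ and $\xi$.*

Given a collection $\mathcal J$ of target sets, regard $y_a$ as a vector in $\{0,1\}^{\mathcal J}$. Call pair $t$ *masked* if $y_{u_t}$ and $y_{v_t}$ are linear combinations of $(y_a)_{a\in E_t}$ with coefficients in $[-2p^2,2p^2]$.

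**Lemma 3.8.** *Let $|\mathcal J|\le m$.*

*(a) If $2r\ge m+2$, the body can be arranged so that the last pair is masked.*

*(b) If $r>3m/2$, every arrangement has a masked pair.*

*Proof of Theorem 3.5.* Suppose that the claimed inequality fails. Take $r=\lceil m/2\rceil+1$ in case (a), and $r=\lfloor3m/2\rfloor+1$ in case (b). In both cases $k=p-2r$ satisfies $2^k\ge n^2p^{88}$.

The MEC is now fixed. In case (a), the design is therefore fixed too, and we arrange the body by Lemma 3.8(a). In case (b), take any arrangement. Draw $b$ and $\xi$ uniformly, and then draw the table. By Lemma 3.7, the algorithm returns $\mathcal G_b$ with probability at least $2/3-o(1)$.

*Step 1: removing the table.* Reveal $g^\kappa$ only when a sample first has $X_K=\kappa$. The law of the keys does not depend on the table, and every value of $X_K$ has probability at most $2^{1-k}$. So some value repeats with probability at most $n^22^{-k}=o(1)$.

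Until a repeat occurs, the run can be coupled exactly to an *ideal* run that uses a fresh pattern for every sample. By (4), an ideal sample from experiment $I$ has density $\pi^I\bar P^I$. The ideal run thus also succeeds with probability at least $2/3-o(1)$.

*Step 2: reversing an edge without changing the run.* Fix the random seed of the algorithm. Fix also independent uniform variables that generate the ideal samples by inverse transform. By (2), the run now depends on $(b,\xi)$ only through the values $Q_{t,\ell}(I)$ at the sets $I$ that it uses.

Let $\mathcal J$ be the design in case (a), and the collection of nonempty sets used in case (b). By a fixed rule depending only on $\mathcal J$, choose a masked pair $t$ and coefficients in $[-2p^2,2p^2]$ with

$$y_{u_t}=\sum_{a\in E_t}\delta_ay_a,\qquad y_{v_t}=\sum_{a\in E_t}\delta'_ay_a .$$

These identities hold on $\mathcal J$, and trivially at $\emptyset$. If $b_t=0$, define $\iota(b,\xi)$ by setting $b_t=1$ and making the translation

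$$\xi_{t,1}\mapsto\xi_{t,1}-\delta',\qquad\xi_{t,2}\mapsto\xi_{t,2}+\delta,\qquad\xi_{t,3}\mapsto\xi_{t,3}+(\delta'-\delta)/\theta .$$

If $b_t=1$, set $b_t=0$ and make the opposite translation. By (1), every value $Q_{t',\ell}(I)$ with $I\in\mathcal J\cup\{\emptyset\}$ is unchanged.

*Step 3: comparing successes with failures.* Let $\Omega$ be the event that every coordinate of $\xi$ is at distance more than $4p^2/\theta$ from both ends of $[1,p^5]$. There are at most $2p^2$ coordinates, so $\Pr(\Omega)=1-O(1/p)$.

On $\Omega$, the point $\iota(b,\xi)$ is a valid parameter. By induction over the samples, it produces the same run as $(b,\xi)$. This run determines $t$, $\delta$ and $\delta'$, so $\iota$ is injective on $\Omega$. On each of finitely many measurable pieces, $\iota$ is a bit flip and a translation. It therefore preserves measure.

The map $\iota$ keeps the output and changes the true DAG, so it sends successes in $\Omega$ to failures. For each fixed choice of seeds, the success probability is thus at most $1/2+O(1/p)$. Averaging over the seeds contradicts Step 1. ∎

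## 4. Uniform distinguishability under general interventions

In Section 3, the ambiguity lasts until a table entry is seen twice. With continuous variables it can last arbitrarily long. We now determine which part of the $\mathcal I$-MEC can still be learned uniformly.

### 4.1 Preliminaries

Variables now take values in $[0,1]$. We allow every family of Lebesgue densities in $\mathcal M_{\mathcal I}(\mathcal G)$, with $\emptyset\in\mathcal I$. In particular, no smoothness is assumed, and a target may have different mechanisms in different experiments. Write $\mathrm{de}_{\mathcal G}(I)$ for the set of descendants of $I$.

**Definition 4.1.** DAGs $\mathcal G$ and $\mathcal H$ are *uniformly distinguishable* under $\mathcal I$ if, for every $\lambda>0$, some test with a fixed finite number of samples per experiment has the following guarantee. It returns $\mathcal G$ with probability at least $2/3$ on every family that is $\lambda$-faithful to $\mathcal G$, and likewise for $\mathcal H$. The design $\mathcal I$ *uniformly verifies* $\mathcal G$ if $\mathcal G$ is uniformly distinguishable from every other member of its MEC.

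An edge $u\to v$ is *covered* if $\mathrm{pa}(v)=\mathrm{pa}(u)\cup\{u\}$. We use two results of Chickering (1995). Reversing a covered edge gives a Markov equivalent DAG. If $\mathcal H\ne\mathcal G$ is Markov equivalent to $\mathcal G$, then some covered edge of $\mathcal G$ is reversed in $\mathcal H$.

### 4.2 Main Results

**Theorem 4.2.** *DAGs $\mathcal G$ and $\mathcal H$ fail to be uniformly distinguishable under $\mathcal I$ if and only if both of the following hold:*

1. *the same pairs of nodes have a common ancestor in $\mathcal G$ and in $\mathcal H$;*
2. *$\mathrm{de}_{\mathcal G}(I)=\mathrm{de}_{\mathcal H}(I)$ for every $I\in\mathcal I$.*

*Otherwise, $O(\lambda^{-2})$ samples per experiment suffice.*

The two conditions say that the $\mathcal I$-DAGs have the same d-separations given $S=\emptyset$. The first is automatic for Markov equivalent DAGs. The proof rests on the following lemma, proved in Appendix B.

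**Lemma 4.3.** *If conditions 1 and 2 hold, there is $\lambda>0$ with the following property. For every $n$ and $\eta>0$, there are priors on the families $\lambda$-faithful to $\mathcal G$ and to $\mathcal H$ under which the laws of the data, with $n$ samples per experiment, are within total variation distance $\eta$.*

*Proof of Theorem 4.2.* If both conditions hold, Lemma 4.3 with $\eta<1/3$ rules out every test.

If condition 1 fails, some $\Gamma_\emptyset(i,j\mid\emptyset)$ is zero under one DAG and at least $\lambda$ under the other. If condition 2 fails, the same holds for some $\Delta_I(j\mid\emptyset)$. Empirical distribution functions in one or two dimensions have expected uniform error $O(n^{-1/2})$, with an absolute constant. So $O(\lambda^{-2})$ samples decide between the two cases. ∎

For covered edges $e$ and $e'$ of $\mathcal G$, write $e<e'$ if the head of $e$ is a proper ancestor of the tail of $e'$. This is a strict partial order. Let $h(\mathcal G)$ be the largest number of edges in a chain of this order.

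**Theorem 4.4.**

*(a) The least number of nonempty target sets in a design that uniformly verifies $\mathcal G$ is $h(\mathcal G)$.*

*(b) A design uniformly verifies every DAG on $[p]$ if and only if it contains at least $p-1$ distinct singletons.*

In contrast, one experiment always suffices to isolate $\mathcal G$ in its $\mathcal I$-MEC. The covered edges form a forest (Choo et al., 2022), and we may target one side of a bipartition of that forest. If this experiment is perfect and has the margins in Definition 3.3(2), the verification is also uniform, because marginal independence tests orient every covered edge.

**Example 4.5.** Consider a chain of $r$ triangles, with edges $v_{t-1}\to u_t$, $v_{t-1}\to v_t$ and $u_t\to v_t$ for $t\in[r]$. It has $p=2r+1$ nodes and maximum in-degree two. The edges $u_t\to v_t$ form a chain of covered edges. Edges in a chain are disjoint, so $h(\mathcal G)=r$. Uniform verification takes one perfect experiment but $(p-1)/2$ general ones.

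## 5. Discussion

Perfect and general interventions define the same equivalence classes, but they do not reveal them at the same cost. A perfect intervention removes all upstream influence on its target, so one experiment can orient many edges by marginal tests. An imperfect intervention leaves some of this influence in place. When there are too few samples to adjust for the upstream variables, they act like latent confounders.

Our bounds are worst-case statements and do not contradict pointwise consistency. Theorem 3.5 uses dense graphs and unrestricted conditional tables. Section 4 covers sparse graphs but uses densities with no smoothness bound. A finite-sample version of the equivalence of Yang et al. (2018) must therefore use more than the margins assumed here, such as a parametric form or a bound on the size of the conditional tables. The optimal constants for adaptive designs and for the sample exponent remain open.

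## A. Proofs from Section 3

### A.1 Proof of Proposition 3.4

Give the nodes distinct binary labels of length $\lceil\log_2p\rceil$, and let each digit define a target set. For every edge $\{i,j\}$, some target set $I$ contains exactly one endpoint, say $i$.

(1) Under a perfect intervention on $I$, the variables $X_i$ and $X_j$ are independent if $j\to i$. If $i\to j$, their covariance has absolute value at least $4\lambda$. By Hoeffding's inequality and a union bound, $O(\lambda^{-2}\log p)$ samples per experiment orient all edges.

(2) Use $p-1$ singletons instead. Every edge has an endpoint $i$ that is targeted alone. This changes the mean of the other endpoint $j$ by at least $2\lambda$ if $i\to j$, and not at all if $j\to i$. The same concentration bound applies.

(3) Use the binary design. With $O(\lambda^{-2}2^p)$ samples each, all its distributions, including the observational one, can be estimated to $\ell_1$-error $\lambda/10$ with probability at least $2/3$. Return the DAG of any model in the class that has the given skeleton and fits the estimates to this accuracy.

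Suppose that two fitting models $f$ and $\tilde f$ have $i\to j$ and $j\to i$ respectively, where $i\in I$ and $j\notin I$. Let $S$ be the parent set of $j$ in the second model. Then $i\notin S$, so $\Delta_I(j\mid S)\ge\lambda$ for $f$. Under $\tilde f$, the probability $\mu(x_S)$ that $X_j=-1$ given $x_S$ is the same in experiments $\emptyset$ and $I$. For $J\in\{\emptyset,I\}$,

$$\sum_{x_S}f^{(J)}(x_S)\,\big|f^{(J)}(X_j=-1\mid x_S)-\mu(x_S)\big|\le\|f^{(J)}-\tilde f^{(J)}\|_1\le\lambda/5 .$$

Hence $\Delta_I(j\mid S)\le2\lambda/5$ for $f$, a contradiction. ∎

### A.2 Proof of Lemma 3.7

We bound each margin below by a statistic of two coupled points. We then estimate the mean of this statistic over the table and apply concentration.

**The statistic.** Fix $I$ and $S$. Let $x$ be uniform on $\{-1,1\}^p$, and write $xz$ for the coordinatewise product with a sign vector $z$. We will choose a set $C\subseteq S$.

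- For $\Delta_I(j\mid S)$, put $J=\emptyset$ and $M=\{j\}\cup C$. Let $z$ be uniform subject to $z_S\equiv1$ and $z_j=-1$.
- For $\Gamma_I(i,j\mid S)$, put $J=I$ and $M=\{i,j\}\cup C$. Let $z$ be uniform subject to $z_S\equiv1$ and $z_i=z_j=-1$.

Thus $z^M=-1$ for $\Delta$ and $z^M=1$ for $\Gamma$. In both cases $\theta^J_a\ge\theta^I_a$ for all $a$. Define

$$\psi(z)=\mathbb E_x\big[F^J(x)F^I(xz)\,x^M\big],\qquad Z=\mathbb E_z\psi(z).$$

Conditioning a fair sign $z_j$ to be $-1$ is the same as inserting the factor $1-z_j$. Moreover, $x_j(1-z_j)=x_j-(xz)_j$. So in the two cases, respectively,

$$Z=\mathbb E_{x_S}\Big[F^\emptyset(x_S)F^I(x_S)\big(\mathbb E^{(\emptyset)}[X_j\mid x_S]-\mathbb E^{(I)}[X_j\mid x_S]\big)x^C\Big],$$

$$Z=2\,\mathbb E_{x_S}\Big[F^I(x_S)^2\,\mathrm{Cov}^{(I)}(X_i,X_j\mid x_S)\,x^C\Big].$$

All densities are at most $(1+\beta)^p(3/2)^3\le4$. Hence $Z\le8\Delta_I(j\mid S)$ in the first case, and $Z\le32\Gamma_I(i,j\mid S)$ in the second.

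Let $\bar\psi(z)$ be the mean of $\psi(z)$ over the table. There are two regimes.

*Different keys.* If $z_K\not\equiv1$, the points $x$ and $xz$ use independent patterns. By (4) and (5),

$$\bar\psi(z)=\mathbb E_x\big[\pi^J(x)\pi^I(xz)\bar P^J(x)\bar P^I(xz)\,x^M\big].\tag{6}$$

Since $W^2\le p^{-22}$ and $\beta p=p^{-22}$, equation (3) gives

$$\bar\psi(z)=\sum_Aw(A,M)\big(\theta^J_A+z^M\theta^I_A\big)+O(p^{-22}).\tag{7}$$

Every summand is nonnegative.

*Equal keys.* If $z_K\equiv1$, both points use the same pattern. We apply the duplication argument of Ginibre (1970). Write $\chi_a(xz)=\tau_a\chi_a(x)$, where $\tau_a=\pm1$ depends on neither $x$ nor the signs $\sigma$. Then

$$\Big(1+\frac{\theta^J_a\chi_a}2\Big)\Big(1+\frac{\theta^I_a\tau_a\chi_a}2\Big)=\Big(1+\frac{\theta^J_a\theta^I_a\tau_a}4\Big)+\frac{\theta^J_a+\tau_a\theta^I_a}2\,\chi_a .$$

Both coefficients are nonnegative, as are the coefficients of the key factors. Every monomial in $x$ and $\sigma$ has mean $0$ or $1$. So every term in the expansion of $\bar\psi(z)$ is nonnegative.

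For any $A$, keep only the patterns of type $(A,M)$ and the term $\prod_{a\in A}\chi_a=x^M$. This gives

$$\bar\psi(z)\ge w(A,M)\,\mathbb E_D\prod_{a\in A}\big(\theta^J_a+\tau_a\theta^I_a\big)\ge0,\qquad\text{where }\prod_{a\in A}\tau_a=z^M.\tag{8}$$

**Dependence margins.** Suppose that $i$ and $j$ are d-connected given $S$. If one of them is a body node, take $M=\{i,j\}$ and let $c$ be the later one. If both are keys, a connecting path has a collider, so $S$ contains a body node $c$. In that case take $M=\{i,j,c\}$.

Apply (7) and (8) with $A=\{c\}$. By (W1),

$$\mathbb EZ\ge2\theta^I_c\varepsilon-O(p^{-22}).$$

The same calculation applies to perfect interventions, with the weights unchanged and $\theta^I_a=0$ for $a\in I$. For the edges in Definition 3.3(2) we have $c=j\notin I$, so $\theta^I_c=1$.

**Invariance margins.** Suppose that $\zeta_I$ and $j$ are d-connected given $S$. Let $c^*$ be last in $S\cup\{j\}$. Every node of $[p]$ on a connecting path is an ancestor of $S\cup\{j\}$, and so is $\preceq c^*$.

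*Case 1: some body target is $\preceq c^*$.* Let $a$ be the last such target. There is a node $d\preceq a$ outside $S$. Otherwise, a connecting path would enter a target in $S$, which must be a collider. It would then continue to a parent in $S$, which blocks it.

Let $c$ be the first node of $S\cup\{j\}$ with $c\succeq a$ and $c\succeq j$. Put $A=\{a,c\}$ and $M=\{j,c\}$, where either set may be a singleton. If $c\ne j$, then $j\prec a$. So (W1) or (W2) gives $w(A,M)\ge\varepsilon$.

Consider $z$ with $z_d=-1$, an event of probability at least $1/2$.

- With different keys, (7) gives $\bar\psi(z)\ge\alpha\varepsilon-O(p^{-22})$.
- With equal keys and $a=c$, we have $\tau_c=-1$. So (8) gives $\bar\psi(z)\ge\alpha\varepsilon$.
- With equal keys and $a\prec c$, we have $c\notin I$. Since $d\preceq a$ and $z_d=-1$, the sign $\tau_a=z_az^{D_a}$ equals $-1$ with probability at least $1/2$ over $D_a$. Then $\tau_c=1$, and the product in (8) is $2\alpha$. Again $\bar\psi(z)\ge\alpha\varepsilon$.

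For all other $z$, (7) and (8) give $\bar\psi(z)\ge-O(p^{-22})$. Thus $\mathbb EZ\ge\alpha\varepsilon/2-O(p^{-22})$.

*Case 2: no body target is $\preceq c^*$.* Body targets do not affect the law of $X_{S\cup\{j\}}$, so we may assume $I\subseteq K$. A connecting path begins $\zeta_I\to a$ with $a\in K$. Keys have no parents in $[p]$, so $a\notin S$. If $a\ne j$, the path continues into the body, so $S\cup\{j\}$ contains a body node.

If $j=a$ or $j$ is in the body, take $M=\{j\}$. Otherwise take $M=\{j,c\}$ for a body node $c\in S$.

With equal keys, $\bar\psi(z)\ge0$. With different keys, put $H(x)=\bar P^\emptyset(x)\bar P^\emptyset(xz)$. The map $x\mapsto xz$ preserves $H$ and negates $x^M$, so $\mathbb E_x[Hx^M]=0$. Expanding the key factors in (6) gives

$$\bar\psi(z)=\beta\sum_{i\in K}(1+\theta^I_iz_i)\,\mathbb E_x\big[Hx^{M\triangle\{i\}}\big]+O(\beta^2p^2),$$

where

$$\mathbb E_x[Hx^B]=\mathbf 1_{B=\emptyset}+(1+z^B)\sum_Aw(A,B)+O(W^2).$$

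All main terms are nonnegative, and the total error in $\bar\psi(z)$ is $O(\beta p^{-21})$.

With probability at least $1/2$ we have $z_a=-1$, and then the keys differ. In that event, $B=M\triangle\{a\}$ is either empty, or is covered by (W1) and has $z^B=1$. The main term for $i=a$ is thus at least $2\alpha\beta\varepsilon$. Hence $\mathbb EZ\ge\alpha\beta\varepsilon-O(\beta p^{-21})$.

**Concentration.** For large $p$, every case gives $\mathbb EZ\ge\alpha p^{-43}/2$. Changing one of the $2^k$ independent patterns changes $Z$ by at most $32\cdot2^{-k}$. Indeed, $F^JF^I\in[0,16]$, and both $x_K$ and $(xz)_K$ are uniform. The bounded differences inequality (McDiarmid, 1989) gives

$$\Pr\big(Z<\alpha p^{-43}/4\big)\le\exp\big(-\alpha^2p^{-86}2^k/2^{13}\big)\le\exp\big(-\alpha^2p^2/2^{13}\big).$$

There are at most $3p^24^p$ margins. With probability $1-o(1)$, all of them are at least $\alpha p^{-43}/128\ge p^{-44}$. ∎

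### A.3 Proof of Lemma 3.8

Let $\rho\le m$ be the rank of the matrix whose columns are the vectors $y_a$ of the body nodes. The case $\rho=0$ is trivial. Otherwise keep $\rho$ independent rows, which preserves all linear relations among the columns.

(a) Choose $\rho$ columns with the largest absolute determinant, that is, a barycentric spanner (Awerbuch & Kleinberg, 2008). By Cramer's rule, every column is a combination of these with coefficients in $[-1,1]$. At least two nodes are not chosen. Make two of them the last pair.

(b) We use a determinant potential, as in the analysis of linear bandits (Abbasi-Yadkori et al., 2011). List the columns in the order $u_1,v_1,u_2,v_2,\dots$. Call a column *new* if it is outside the span of the earlier ones. There are $\rho$ new columns. The sum $\Sigma$ of their outer products is a positive definite integer matrix, so $\det\Sigma\ge1$.

Add the outer products of the other columns to $\Sigma$ in order. Adding $yy^\top$ multiplies the determinant by $1+y^\top\Sigma^{-1}y=1+\|\delta\|_2^2$. Here $\delta$ is the least-norm representation of $y$ by the columns already in $\Sigma$. This representation uses only columns earlier than $y$, because the later new columns are independent modulo the span of the earlier columns.

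By Hadamard's inequality, the final determinant is at most $p^\rho$. So $\|\delta\|_2>p$ for at most $\rho/2$ columns. Counting the new columns too, at most $3m/2$ columns lack a representation of norm at most $p$ by earlier columns.

Since $r>3m/2$, both columns of some pair $t$ have such a representation. Substitute the representation of $y_{u_t}$ into that of $y_{v_t}$. The resulting coefficients have absolute value at most $p+p^2$, so pair $t$ is masked. ∎

## B. Proofs from Section 4

### B.1 Proof of Lemma 4.3

We first build finite models in which each node stores *shown* and *concealed* bits. We then encode these bits as real numbers.

**One d-connection.** Suppose that $s$ and $j$ are d-connected given $S$ in one of the two $\mathcal I$-DAGs. Here $j\in[p]$, and $s$ is a node or some $\zeta_I$. There is a walk from $s$ to $j$ on which an interior position is a collider exactly when its node is in $S$. To obtain it, take a connecting path. At each collider outside $S$, follow a shortest directed path to $S$ and return.

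Attach a sign $Y_\ell$ to each position $\ell=0,\dots,L$, stored at the vertex visited. A position with no incoming edge on the walk gets a fair sign. The exception is $s=\zeta_I$, for which $Y_0=1$ in experiment $I$ and $Y_0=-1$ in all other experiments. Each of the remaining $e\ge1$ positions has

$$\Pr\big(Y_\ell=y\mid(Y_{\ell'})_{\ell'\to\ell}\big)=\tfrac12\Big(1+2^{-1/e}\,y\prod_{\ell'\to\ell}Y_{\ell'}\Big).$$

The end bits stored in $[p]$ are shown, and the interior bits are concealed.

Each interior non-collider bit occurs in exactly two of these $e$ factors, and such bits link the factors in a chain. Summing them out leaves only the empty product and the full product. So the law of the end bits and collider bits is proportional to

$$1+\tfrac12\,Y_0Y_L\prod_{\ell\text{ collider}}Y_\ell .\tag{9}$$

The bits stored in $S$ are exactly the collider bits. Given these bits, the two shown bits have covariance $\pm1/2$ in every experiment if $s\in[p]$. If $s=\zeta_I$, the conditional mean of $Y_L$ differs by $1$ between experiments $I$ and $\emptyset$.

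**Matching the shown bits.** If the walk has a collider, (9) shows that the shown bits are independent and fair in every experiment. In the other DAG, place independent fair bits at the same nodes.

If the walk has no collider, condition 1 or 2 provides a collider-free path from $s$ to $j$ in the other $\mathcal I$-DAG. Apply the construction to that path. By (9), the shown bits again have the same law in every experiment.

Take independent copies of these constructions, one for each d-connection of either $\mathcal I$-DAG. This gives strictly positive finite models for $\mathcal G$ and $\mathcal H$, in which experiment $I$ changes mechanisms only in $I$. Node $j$ stores a shown vector $U_j$ and a concealed vector $V_j$. In each experiment, $U=(U_j)_j$ has the same law in the two models.

**Encoding.** Fix an integer $q$. Choose tables $T_j$ from $[q]$ to the sign vectors of the same length as $V_j$. Give each node an independent uniform label $N_j\in[q]$. Divide $[0,1]$ into equal intervals, indexed lexicographically by the possible values of

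$$\big(U_j,\ N_j,\ V_j\,T_j(N_j)\big),$$

where the product is coordinatewise. Let $X_j$ be uniform on the interval indexed by this triple.

For fixed tables, $X_j$ is equivalent to $(U_j,V_j)$ together with independent noise. The resulting family therefore has positive densities and lies in the model of the relevant DAG.

Each shown bit is a step function of $X_j$ that depends neither on $q$ nor on the tables. The covariances and mean differences found above thus give positive lower bounds on the suprema in $\Gamma$ and $\Delta$, at every $x_S$. The overlap $\int\min\{f^{(\emptyset)}(x_S),f^{(I)}(x_S)\}\,dx_S$ equals its positive value in the finite model. There are finitely many d-connections. Hence both families are $\lambda$-faithful for some $\lambda>0$ that is independent of $q$ and of the tables.

**Indistinguishability.** Draw the tables uniformly. With probability at least $1-p\,n^2|\mathcal I|^2/q$, no node receives the same label in two samples. Given such labels, the vectors $V_jT_j(N_j)$ are independent and uniform over nodes and samples, and are independent of the shown bits.

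Under either DAG, the law of the data is therefore within $p\,n^2|\mathcal I|^2/q$ of the following common law. For each sample, draw $U$, and then draw each $X_j$ uniformly from the interval corresponding to $U_j$. Taking $q$ large proves the lemma. ∎

### B.2 Proof of Theorem 4.4

By Theorem 4.2, Markov equivalent DAGs are uniformly distinguishable exactly when some target set has different descendants in them.

Let $u\to v$ be a covered edge of $\mathcal G$, and let $\mathcal G'$ be the DAG with this edge reversed. We claim that

$$\mathrm{de}_{\mathcal G}(I)\ne\mathrm{de}_{\mathcal G'}(I)\ \Longrightarrow\ I\text{ contains exactly one of }u,v\text{ and no proper }\mathcal G\text{-ancestor of }u.\tag{10}$$

If $I$ contains a proper ancestor of $u$, it reaches a common parent of $u$ and $v$. It then reaches both nodes without the reversed edge, as it also does if $u,v\in I$. In these cases the edge does not affect the descendants of $I$. If $I$ contains no proper ancestor of $u$ and neither endpoint, it reaches the edge in neither DAG. This proves (10).

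**(a), lower bound.** Take a longest chain of covered edges. Each of its edges needs a target set satisfying the conclusion of (10). Both endpoints of an earlier edge are proper ancestors of the tail of every later edge. So no target set serves two edges, and at least $h(\mathcal G)$ sets are needed.

**(a), upper bound.** Define the *level* of a covered edge as the length of the longest chain ending at it. Edges of equal level are incomparable. For $t\le h(\mathcal G)$, let $I_t$ consist of the heads of level-$t$ edges that have no proper ancestor among these heads. No member of $I_t$ is a proper ancestor of another.

Every level-$t$ edge $u\to v$ has an endpoint in $I_t$. To see this, suppose that $v\notin I_t$. Then some level-$t$ head $v'$ is a proper ancestor of $v$. Since the edge is covered, $v'$ is an ancestor of $u$. By incomparability, no level-$t$ head is a proper ancestor of $u$. Hence $v'=u$ and $u\in I_t$.

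Now let $\mathcal H\ne\mathcal G$ be Markov equivalent to $\mathcal G$. Some covered edge $u\to v$ of $\mathcal G$, of level $t$ say, is reversed in $\mathcal H$. We show that $I_t$ has different descendants in the two DAGs.

If $v\in I_t$, then $u\in\mathrm{de}_{\mathcal H}(I_t)$. But $u\notin\mathrm{de}_{\mathcal G}(I_t)$, since otherwise $v$ would have a proper ancestor in $I_t$.

If $u\in I_t$, suppose that the descendant sets agree. Then $v\in\mathrm{de}_{\mathcal H}(I_t)\setminus I_t$. Take a shortest directed path $a_0\to\dots\to a_\ell=v$ in $\mathcal H$ with $a_0\in I_t$. It has no chords, and $\ell\ge1$.

We have $a_{\ell-1}\ne u$, because $v\to u$ in $\mathcal H$. Every other $\mathcal G$-parent of $v$ is a proper ancestor of $u$, and so lies outside $\mathrm{de}_{\mathcal G}(I_t)$. Since $a_{\ell-1}$ lies inside this set, $v\to a_{\ell-1}$ in $\mathcal G$.

The two DAGs have the same v-structures, so the chordless path has no collider in $\mathcal G$. It is therefore directed from $v$ to $a_0$ in $\mathcal G$. This makes $u\in I_t$ a proper ancestor of $a_0\in I_t$, a contradiction.

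**(b).** Suppose that the design contains $p-1$ distinct singletons. Two distinct Markov equivalent DAGs disagree on some edge, and one endpoint of that edge is targeted alone. The other endpoint is its descendant in exactly one of the DAGs.

Conversely, suppose that neither $\{u\}$ nor $\{v\}$ is in the design. Take a complete DAG whose last two nodes are $u$ and $v$. The edge between them is covered, and by (10) only the target sets $\{u\}$ and $\{v\}$ can detect its reversal. So the design does not uniformly verify this DAG. ∎
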